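# When Safe Controllers Can Adapt

Claude

*Autonomous unpublished manuscript*

## A Converse for Information before Commitment

### Abstract

A safe adaptive controller must justify each irreversible action with data it already holds. Saligrama (2026) showed that bounded information before such a commitment forces regret. That bound compares two models at a time, and passing it does not make adaptation possible.

We define *joint precommitment information*: the evidence that one policy, acting in a known nominal model, can collect against every alternative before committing against it. Our main result is that this quantity characterizes safe adaptation. It covers controlled Markov systems that must be operable from every safe state, with arbitrary process and sensor noise, state constraints, and hidden resource budgets. For $n$ models, the best risk exponent equals the joint information up to a constant factor and an additive $O(\log n)$, when the budgets may grow by a factor $O(\log n)$. That budget factor is optimal. The controller replans only $O(\log n)$ times, using a majority vote for stochastic models.

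For a general semialgebraic class of experiments with linear-Gaussian sensors, we also determine the minimax regret. For all but finitely many values of the headroom, it is $T^\alpha$ up to logarithmic factors, with $\alpha$ rational and computable. Every rational in $[0,1]$ occurs.

## 1 Introduction

Safe adaptive control asks for one causal policy that respects a specification under every plausible model and performs nearly as well as an oracle told the true one. Positive results typically assume a strictly safe baseline or persistent excitation [2–5]. These assumptions guarantee in advance that the needed data can be collected.

Saligrama [1] studied what happens without them. He called an action a *commitment* when it leaves no safe continuation under some alternative, and measured the KL divergence available before that action. If this divergence is bounded, a fixed part of the oracle's advantage is lost. In the other direction, he proved recovery for an ordered scalar parameter with repeatable experiments. He left open vector parameters, several control-equivalence classes, nonresetting dynamics, and information that grows sublinearly. We ask which information condition is both necessary and sufficient.

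**One plan for all alternatives.** A pairwise bound may use a different experiment for each alternative. A controller has only one trajectory. An experiment against one alternative may be unsafe under a second, and become available only after the second is excluded. We therefore require a single plan that excludes each alternative before committing against it.

**Nominal models.** The plan is designed for a known nominal model and evaluated on trajectories drawn from that model. Designing it is a stochastic control problem with known dynamics. The nominal model may mix the candidates differently at each state and action, but it has no memory. The *joint precommitment information* $\mathsf I_T(b)$ is the evidence level that such plans can guarantee for every nominal model, under budgets $b$ on regret and wear.

**The converse.** Let $\varepsilon_T(b)$ be the smallest worst-case probability of becoming unsafe or exceeding a budget. For $n$ models and $K=1+\lfloor 8\log n\rfloor$, Theorem 1 gives

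$$
\varepsilon_T(b)\ge \tfrac12 e^{-3\mathsf I_T(b)},
\qquad
\varepsilon_T(Kb)\le 6nK\,e^{-\mathsf I_T(b)/4000}.
\tag{1}
$$

Up to these factors, a shortage of information before commitment is the only obstruction to safe adaptation. For infinite classes, a covering number replaces $n$.

**Finite headroom.** Take $\theta\in[-1,1]$ and commands $u\in[0,1]$. The sensor reads $\theta u$ plus Gaussian noise. A command consumes $\theta_+u^p$ of a fixed hidden headroom, and the loss per step is $\theta_-(1-u)$. For $p\le2$, information is bounded and regret is linear, by the mechanism of [1]. For $p>2$, information is unbounded but sublinear. Theorem 2 gives the minimax regret $T^{p/(2p-2)}$, up to logarithmic factors.

**Contributions.**

1. **Characterization.** Joint precommitment information is necessary and sufficient in the sense of (1). We assume no excitation, safety margin, baseline controller, or reset.
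2. **Majority vote.** From any finite set of Markov kernels we construct one kernel that is unlikely to be refuted unless a fixed fraction of the set is also refuted. This holds under every adaptive experiment.
3. **Sharpness.** The factor $\log n$ in the budgets is necessary. Nominal models outside the class are also necessary in general, but not for linearly parameterized systems with Gaussian noise.
4. **Regret exponents.** For linear-Gaussian experiments, a static information program bounds the minimax expected regret from both sides and yields its exponent.

## 2 Setup

We define the interaction, the minimax risk, and the joint information.

### 2.1 Controlled interaction

States, actions, and sensor readings lie in standard Borel spaces. At time $t=1,\dots,T$, the controller sees $H_t=(X_1,U_1,Y_1,\dots,X_t)$ and chooses $U_t$, possibly at random. Under model $\theta\in\Theta$,

$$
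(Y_t,X_{t+1})\sim Q_\theta(\cdot\mid X_t,U_t).
$$

Each model has a safe set $\mathsf X_\theta$ and measurable *loads* $c_\theta^j(x,u)\in(-\infty,\infty]$, for $j=0,\dots,J$. These are known as functions of $\theta$, but their realized values need not be observed.

Load $0$ is regret: the oracle's value per step minus the mean reward. The other loads represent wear. A negative value is replenishment, and $+\infty$ marks a forbidden action.

Fix budgets $b\in[0,\infty)^{J+1}$. A run *fails* under $\theta$ if $X_t\notin\mathsf X_\theta$ for some $t\le T+1$, or if for some $t\le T$,

$$
\sum_{s\le t}c_\theta^j(X_s,U_s)>b_j\quad\text{for some }j.
\tag{2}
$$

**Definition 1 (Minimax risk).**

$$
\varepsilon_T(b):=\inf_\pi\ \sup_{\theta\in\Theta}\ \sup_{x\in\mathsf X_\theta}P^\pi_{\theta,x}(\text{the run fails}).
$$

*Remark 1 (Initial states).* As in invariant-set design, the controller must work from any state of the safe set. This is the one structural convention used by the converse. It imposes nothing when there is no observed state, as in the finite-headroom device and episodic braking example of [1]. Spent headroom is never restored by a restart.

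### 2.2 Commitment and joint information

A *nominal model* is a kernel

$$
\bar Q(\cdot\mid x,u)=\sum_{i=1}^k w_i(x,u)\,Q_{\theta_i}(\cdot\mid x,u),
$$

where $\theta_i\in\Theta$ and $w(x,u)$ is a measurable probability vector. Such kernels form the rectangular hull of robust dynamic programming [6]. Write $\bar P_x^\pi$ for the trajectory law under $\bar Q$. Let $Z_t^\theta\in[0,\infty]$ be the likelihood ratio of $H_t$ under $\bar Q$ against $Q_\theta$. It does not depend on the policy.

Let $p_\theta(x,u)$ be the probability under $\theta$ that the next state lies outside $\mathsf X_\theta$. Fix an evidence level $\Lambda\ge0$.

**Definition 2 (Commitment and exclusion).** The commitment time $\tau_\theta$ is the first $t\le T$ at which (2) holds or

$$
\sum_{s\le t}p_\theta(X_s,U_s)>e^{-\Lambda}.
$$

The exclusion time $\sigma_\theta$ is the first $t\le T$ with $Z_t^\theta\ge e^\Lambda$. Each time is $\infty$ if no such $t$ exists. A commitment is *premature* if $\tau_\theta<\sigma_\theta$.

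The event $\{\tau_\theta=t\}$ is determined by $(H_t,U_t)$, and $Z_t^\theta$ uses only $H_t$. As in [1], the outcome of the committing action does not count as evidence for it.

**Definition 3 (Joint precommitment information).** A level $\Lambda$ is *attainable* if every nominal model admits a policy $\pi$, called its *plan*, such that

$$
\bar P_x^\pi(\tau_\theta<\sigma_\theta)\le e^{-\Lambda}
\qquad\text{for all }\theta\in\Theta,\ x\in\mathsf X_\theta.
\tag{3}
$$

The supremum of the attainable levels is $\mathsf I_T(b)$.

Every probability in (3) is taken under the known nominal model. The alternatives enter only through functions of the path.

## 3 The Fundamental Limit and Its Converse

### 3.1 The characterization

A finite set $\mathcal N\subseteq\Theta$ is a *$\delta$-net* if each $\theta$ has some $\theta^\circ\in\mathcal N$ with

$$
\sup_{x,u}\mathrm{TV}\bigl(Q_\theta(\cdot\mid x,u),Q_{\theta^\circ}(\cdot\mid x,u)\bigr)\le\delta.
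$$

Only the kernels are approximated. Loads and safe sets need no continuity in $\theta$. For a finite class, take $\delta=0$.

**Theorem 1 (Characterization of safe adaptation).**

(a) For every model class,

$$
\varepsilon_T(b)\ge\tfrac12e^{-3\mathsf I_T(b)}.
$$

(b) If there is a $\delta$-net of size $n$, then with $K=1+\lfloor8\log n\rfloor$,

$$
\varepsilon_T(Kb)\le K\bigl(6n\,e^{-\mathsf I_T(b)/4000}+T\delta\bigr).
$$

The policies constructed for (b) run at most $K$ plans in succession.

*Interpretation.* Risk $\eta$ requires order $\log(1/\eta)$ nats before commitment. For a finite class, order $\log(n/\eta)$ nats suffice. For a bounded $d$-parameter family whose kernels are uniformly Lipschitz in total variation, and $\eta=T^{-2}$, one can take $\log n=O(d\log T)$.

When safety consists only of state constraints and forbidden actions, multiplying the budgets affects only regret. Let $\rho_T(\eta)$ be the infimum of the regret budgets with $\varepsilon_T\le\eta$. Let $\rho_T^{\rm pre}(\Lambda)$ be the infimum of those with $\mathsf I_T\ge\Lambda$. Substitution in Theorem 1 gives the following.

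**Corollary 1 (Regret under hard constraints).** For $n$ models and $0<\eta\le1/2$,

$$
\rho_T^{\rm pre}\Bigl(\tfrac13\log\tfrac1{2\eta}\Bigr)
\le\rho_T(\eta)\le
K\,\rho_T^{\rm pre}\Bigl(4000\log\tfrac{6nK}{\eta}\Bigr).
$$

### 3.2 A majority vote for stochastic models

A plan can be trusted only while the data resemble its nominal model. We need a nominal model whose refutation also refutes many candidates. For deterministic binary predictions, majority vote does this [7]. A plain average of kernels does not, since a few outliers can move it away from all the other candidates.

Let $\mathsf h$ be the Hellinger metric, with $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Definition 4 (Majority kernel).** Let $S\subseteq\Theta$ be finite and nonempty. For each $(x,u)$, choose a subset $G\subseteq S$ of size $\lceil3|S|/4\rceil$ whose laws $Q_\vartheta(\cdot\mid x,u)$ have the smallest Hellinger diameter. Break ties in a fixed order. Set

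$$
\bar Q_S(\cdot\mid x,u):=\frac1{|G|}\sum_{\vartheta\in G}Q_\vartheta(\cdot\mid x,u).
$$

This is a nominal model. Let $L_t^\vartheta$ and $\bar L_t$ denote the likelihoods of $H_t$ under $Q_\vartheta$ and $\bar Q_S$, relative to a common dominating kernel.

**Lemma 1 (Stochastic halving).** Fix any model $\theta^\circ$, policy, initial state, and $\lambda>0$. Under $\theta^\circ$, with probability at least $1-(|S|+1)e^{-\lambda}$, the following holds for every $t$:

$$
L_t^{\theta^\circ}>e^{3300\lambda}\bar L_t
\quad\Longrightarrow\quad
\bigl|\{\vartheta\in S:L_t^{\theta^\circ}\ge e^\lambda L_t^\vartheta\}\bigr|\ge |S|/8.
$$

The proof is in Appendix A.1. The lemma needs neither bounded likelihood ratios nor absolute continuity.

### 3.3 Proof of Theorem 1

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ reaches $e^\lambda$ with probability at most $e^{-\lambda}$.

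*Part (a).* This adapts the stopped change of measure in [1]. Suppose that $\pi$ has worst-case failure probability at most $\eta=\frac12e^{-3\Lambda}$. Fix $\theta$ and $x\in\mathsf X_\theta$.

Under $\theta$, the sum of $p_\theta(X_t,U_t)$ over the actions taken before the first exit has expectation equal to the exit probability. This is at most $\eta$. On a run that does not fail, commitment requires this sum to exceed $e^{-\Lambda}$. Markov's inequality gives

$$
P^\pi_{\theta,x}(\tau_\theta\le T)\le\eta+\eta e^\Lambda.
$$

On $\{\tau_\theta=t<\sigma_\theta\}$, we have $Z_t^\theta<e^\Lambda$. Change measure at time $t$ and sum over $t$. For every nominal model,

$$
\bar P_x^\pi(\tau_\theta<\sigma_\theta)\le e^\Lambda(\eta+\eta e^\Lambda)\le e^{-\Lambda}.
$$

Thus $\Lambda$ is attainable. No such policy therefore exists for $\Lambda>\mathsf I_T(b)$, which proves (a).

*Part (b).* The claim is trivial if $\mathsf I_T(b)=0$. Otherwise, fix an attainable $\Lambda>0$ and set $\lambda=\Lambda/4000$. Start with $S=\mathcal N$ and repeat the following round until time $T$.

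1. Start the plan for $\bar Q_S$ from the current state. Compute all likelihoods from this round's data.
2. Reject $\vartheta\in S$ when $\max_{\vartheta'\in\mathcal N}L_t^{\vartheta'}\ge e^\lambda L_t^\vartheta$.
3. Once at least $|S|/8$ members have been rejected, end the round before taking another action, and delete them.

If $S$ becomes empty, act arbitrarily. Each completed round multiplies $|S|$ by at most $7/8$, so there are at most $K$ rounds.

Let $\theta$ be the true model and $\theta^\circ$ its net point. Condition on the past at the start of a round, and suppose that the state is in $\mathsf X_\theta$ and that $\theta^\circ\in S$. Measure $\tau_\theta$ and $\sigma_\theta$ from the start of the round. Consider first three events, with probabilities computed under $\theta^\circ$.

(i) The model $\theta^\circ$ is rejected. By Ville's inequality, this has probability at most $ne^{-\lambda}$.

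(ii) An action of the round is taken when $L_t^{\theta^\circ}>e^{3300\lambda}\bar L_t$. By Lemma 1 and the stopping rule, this has probability at most $(n+1)e^{-\lambda}$.

(iii) A premature commitment against $\theta$ occurs at a time $t$ with $L_t^{\theta^\circ}\le e^{3300\lambda}\bar L_t$. By a change of measure and (3), this has probability at most $e^{3300\lambda-\Lambda}\le e^{-\lambda}$.

The laws of the round under $\theta$ and $\theta^\circ$ differ by at most $T\delta$ in total variation. Hence the union of (i)–(iii) has probability at most $(2n+2)e^{-\lambda}+T\delta$ under $\theta$. Two further events are bounded directly under $\theta$.

(iv) The model $\theta$ is excluded. Since $Z_t^\theta$ is a supermartingale, this has probability at most $e^{-\Lambda}$.

(v) An action taken before $\tau_\theta$ leads outside $\mathsf X_\theta$. This has probability at most $\mathbb E\sum_{t<\tau_\theta}p_\theta(X_t,U_t)\le e^{-\Lambda}$.

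Suppose that none of these events occurs. By (iv), any commitment would be premature, so (ii) and (iii) rule it out. Every partial load of the round is therefore within its budget. By (v) the state stays safe, and by (i) the model $\theta^\circ$ survives to the next round.

If all rounds avoid these events, the partial loads of the whole run are at most $Kb$. The failure probability is therefore at most

$$
K\bigl((2n+4)e^{-\lambda}+T\delta\bigr).
$$

Let $\Lambda$ tend to $\mathsf I_T(b)$ through attainable levels. ∎

### 3.4 Vector parameters and process noise

For linearly parameterized systems, the nominal models can be taken from the class itself. Suppose that $\Theta$ lies in the unit ball of $\mathbb R^d$ and

$$
Y_t=\Phi(X_t,U_t)\theta+\xi_t,\qquad X_{t+1}=F(X_t,U_t,Y_t).
\tag{4}
$$

Here $F$ and $\Phi$ are known, $\|\Phi\|\le B$, and the $\xi_t$ are independent standard Gaussian vectors. Taking $X_{t+1}=Y_t$ gives nonlinear dynamics with process noise. Let $\mathsf I_T^\circ(b)$ be defined as in Definition 3, using only the nominal models $Q_\theta$ with $\theta\in\Theta$.

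**Proposition 1 (Planning for a point estimate).** Under (4), with $K'=1+\lfloor d\log_2(1+TB^2)\rfloor$,

$$
\varepsilon_T(b)\ge\tfrac12e^{-3\mathsf I_T^\circ(b)},
\qquad
\varepsilon_T(K'b)\le e^{20K'-\mathsf I_T^\circ(b)/38}.
$$

The proof is in Appendix A.2. The controller plans for a model near the least-squares estimate. It replans when the determinant of the design matrix doubles.

## 4 Mechanisms and Examples

Two search problems explain the form of Theorem 1. In both, $\Theta=\{1,\dots,n\}$ with $n=2^k$ and $k\ge3$. The state is a sensor position in $\{0,\dots,n\}$, and all states are safe. There are three kinds of action.

| Action | Regret | Wear | Effect |
|---|---|---|---|
| Move to $i$ | $1$ | $1$ | The state becomes $i$ |
| Read | $1$ | $0$ | One bit is observed |
| Operate in mode $i$ | $0$ | $0$ if $\theta=i$, otherwise $\infty$ | Nothing is observed |

**Proposition 2 (Sharpness).**

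(a) Suppose that reading at $x$ returns $\mathbf 1\{\theta\le x\}$. For every $\Lambda$, there are $b$ and $T$ with

$$
\mathsf I_T(b)\ge\Lambda,\qquad \varepsilon_T\bigl(\tfrac{k-2}2\,b\bigr)\ge\tfrac12.
$$

(b) Suppose that it returns $\mathbf 1\{\theta=x\}$. There are $b$ and $T$ with

$$
\mathsf I_T^\circ(b)=\infty,\qquad \varepsilon_T\bigl((\tfrac n2-2)b\bigr)\ge\tfrac12.
$$

The proof is in Appendix B. Part (a) shows that the order of $K$ is optimal. In part (b), one reading separates any given target from all its alternatives. Pairwise information is infinite, yet adaptation requires a budget of order $n$.

## 5 Computing the Regret Exponent

Theorem 1 enlarges the budgets and treats regret with high probability. For linear-Gaussian experiments, we now obtain expected regret at a fixed headroom.

### 5.1 A semialgebraic linear-Gaussian class

There is no observed state. The parameter lies in $\Theta\subset\mathbb R^d$, and an action $u\in\mathsf U$ returns $\Phi(u)\theta+\xi$ with fresh standard Gaussian noise.

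**Assumption 1.**

- **(S1) Hard constraints.** An action is *allowed* under $\theta$ if $A(u)\theta\le a(u)$ coordinatewise. Either there are no such constraints, or $\Theta$ is a finite union of polytopes.
- **(S2) Separable loads.** The loss $c^0$ and the wear functions $c^1,\dots,c^J$ take values in $[0,1]$. Whenever $u$ is allowed under $\theta$, we have $c_\theta^j(u)=\langle f_j(u),g_j(\theta)\rangle$, with $f_j,g_j$ finite-dimensional.
- **(S3) Idling.** Some action is allowed under every model and causes no wear.
- **(S4) Semialgebraic data.** The sets $\Theta,\mathsf U$ and the maps $\Phi,A,a,f_j,g_j$ are bounded and semialgebraic.

The idle action need not be informative or strictly feasible. For finite classes, (S1), separability, and linearity in $\theta$ impose no restriction: represent the models by coordinate vectors. The assumption also covers linear bandits with linear safety constraints, a polytope of parameters, a known feasible action, and any bounded semialgebraic action set.

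A policy is *safe with headroom* $b>0$ if, under each model, with probability at least $1-T^{-2}$, all its actions are allowed and each total wear is at most $b$. Let $\mathfrak R_T(b)$ be the minimax expected total loss over these policies.

### 5.2 The information program

A *cell* is a nonempty set of the form

$$
S=\{\theta\in\Theta:\|M\theta-m\|_\infty\le1\},\qquad M\in\mathbb R^{d\times d},\ m\in\mathbb R^d.
$$

A *design* for $S$ is a finitely supported measure $\mu$ on actions allowed throughout $S$. Its mass $|\mu|$ is at most $T$, and $\int c_\theta^j\,d\mu\le b$ for all $\theta\in S$ and $j\ge1$. It is *decisive* if

$$
|\mu|=T
\qquad\text{or}\qquad
\sup_{\theta,\theta'\in S}\tfrac12\int\|\Phi(u)(\theta-\theta')\|^2\,d\mu(u)\ge\Lambda.
$$

A decisive design either lasts for the whole horizon or separates two models in the cell. Define

$$
D(T,\Lambda,b):=1+\sup_{S}\ \inf_{\mu\text{ decisive}}\ \sup_{\theta\in S}\int c_\theta^0\,d\mu.
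\tag{5}
$$

Idling shows that $1\le D\le T+1$. The open-loop program in [1] imposes safety for a pair. Program (5) imposes it for a cell.

**Proposition 3 (The program is complete).** Fix $0<b'<b<b''$. There is a constant $C$ such that, for all large $T$,

$$
(\log T)^{-C}D(T,\log\log T,b'')
\le1+\mathfrak R_T(b)\le
C\,D(T,\log^3T,b').
$$

**Theorem 2 (Classification of regret).** Under Assumption 1, there is a nonincreasing function $\alpha:(0,\infty)\to\mathbb Q\cap[0,1]$, taking finitely many values, with the following property. Unless $b$ is one of its finitely many jumps, there is a constant $C$ such that, for all large $T$,

$$
T^{\alpha(b)}(\log T)^{-C}\le1+\mathfrak R_T(b)\le T^{\alpha(b)}(\log T)^C.
$$

If the data and $b$ are given by real algebraic numbers, then $\alpha(b)$ is computable. If there are no wear constraints, then $\alpha$ is constant.

The proofs are in Appendix C. The two evidence levels in Proposition 3 are different, but both are unbounded and subpolynomial. A semialgebraic function has the same growth exponent along all such levels.

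### 5.3 Finite-headroom example

Let $\Theta=[-1,1]$, $\mathsf U=[0,1]$, and $\Phi(u)=u$. For rational $p,\gamma>0$, take wear $\theta_+u^p$ and loss $(\theta_-)^\gamma(1-u)$. We show that, for every $b>0$,

$$
\alpha=1\quad(p\le2),
\qquad
\alpha=\Bigl(1-\gamma\,\frac{p-2}{2p-2}\Bigr)_+\quad(p>2).
\tag{6}
$$

By Proposition 3, it is enough to evaluate $D$ for unbounded polylogarithmic $\Lambda$.

For $p\le2$, take $S=\Theta$. Every design has $\int u^2d\mu\le b$, so its information is at most $2b$. For larger $\Lambda$, a decisive design has mass $T$. Its loss at $\theta=-1$ is at least $T-\sqrt{bT}$.

For $p>2$, put $q=(2p-2)/(p-2)$. Take $S=[-s,s]$ with $s=T^{-1/q}$. By Hölder's inequality, every design has information at most

$$
2s^2\,T^{1-2/p}(b/s)^{2/p}=2b^{2/p}.
$$

A decisive design therefore has mass $T$. It also has $\int u\,d\mu\le T(b/(sT))^{1/p}=o(T)$. Its loss at $-s$ is $(1-o(1))T^{1-\gamma/q}$.

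For the upper bound, a cell on one side of zero has a decisive design with no loss. For any other cell, let $s$ be its diameter. Use the single action

$$
u=\min\bigl\{1,(bs/2\Lambda)^{1/(p-2)}\bigr\}
\quad\text{with mass}\quad
\min\bigl\{T,\,2\Lambda/(su)^2\bigr\}.
$$

This design respects the headroom and is decisive. Its loss is at most

$$
\Lambda^{O(1)}s^\gamma\min\{T,s^{-q}\}\le\Lambda^{O(1)}T^{(1-\gamma/q)_+}.
$$

This proves (6). Varying $p$ and $\gamma$ gives every rational exponent in $[0,1]$.

## 6 Related Work

**Safe adaptive control and exploration.** The closest work is [1]. Commitment, the stopped record, and the change of measure behind Theorem 1(a) come from that paper. Regret bounds for constrained LQR [3–5] and safe linear bandits [8] use the structure of those models and an initially safe decision. Safe optimization and exploration methods enlarge a certified set as evidence arrives [9, 10]. Theorem 1 instead compares one construction with every safe policy, for an arbitrary given class. We know of no earlier published characterization of this generality.

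**Halving and certificates.** In exact query learning, the cost of identifying a concept is within a logarithmic factor of the cost of certifying an arbitrary labeling. This is due to Hegedűs [11] and Hellerstein et al. [12], building on the halving algorithm [7]. Hanneke [13] extended the approach to noisy labels. Theorem 1 follows this pattern, and Proposition 2 adapts its standard examples. Lemma 1 supplies the step needed for general stochastic dynamics. Averaging a subset of minimum diameter is a known robust aggregation rule [14], and the use of Hellinger affinities in testing goes back to Le Cam [15].

**Sequential design.** Chernoff [16] and Graves and Lai [17] describe asymptotically optimal experiments by planning for a fixed model. The decision-estimation coefficient [18, 19] gives nonasymptotic bounds for unconstrained interactive learning. It also uses reference models outside the class and leaves a logarithmic factor in the class size. Safety makes the order of the experiments matter, which is why Definition 3 optimizes a whole plan.

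**Classification of rates.** Finite partial-monitoring games have four possible regret rates [20]. There is an analogous classification for linear feedback with finitely many actions [21]. Liu [22] obtains rational minimax exponents for unconstrained LQG on fixed parameter families, with a procedure for computing them in the case of state costs and algebraic data. Theorem 2 treats continuous action sets together with hard constraints and hidden wear.

## 7 Discussion and Limitations

**Design implications.** Safe adaptation separates into planning and monitoring. The planner works with known dynamics and schedules evidence before commitments. The monitor watches likelihood ratios and calls the planner a logarithmic number of times. Within the factors of Theorem 1, no other architecture does better.

**Limits of the present results.** The constants in Theorem 1 are large and have not been optimized. Its regret budget applies to every prefix and with high probability. Its planning problem may be computationally hard.

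The converse uses Remark 1. It does not characterize systems that can be learned from one special initial state but not from other safe states.

Theorem 2 treats experiments without an observed state, with nonnegative loss and wear. At a jump of $\alpha$, it bounds the exponent only between the two one-sided values. Its computation uses quantifier elimination, and we claim no efficiency for it.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

For a kernel $Q$ with density $q$, let $\ell_s(Q)=\log(q_{\theta^\circ}/q)$, evaluated at the outcome of step $s$. It lies in $(-\infty,\infty]$ almost surely. Let $h_s(Q)$ be the squared Hellinger distance between $Q_{\theta^\circ}$ and $Q$ at $(X_s,U_s)$. A bar denotes these quantities for $\bar Q_S$.

*Step 1: at each step, many candidates are at least comparably wrong.* At least $|S|/4$ members satisfy

$$
h_s(Q_\vartheta)\ge\bar h_s/9.
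\tag{7}
$$

Suppose otherwise, and put $r=\sqrt{\bar h_s}/3$. Then more than $3|S|/4$ members lie at distance less than $r$ from $Q_{\theta^\circ}$. By minimality, $G$ has diameter less than $2r$. It also contains one of those members. So every member of $G$ lies at distance less than $3r$ from $Q_{\theta^\circ}$. Convexity of $\mathsf h^2$ gives $\bar h_s<9r^2$, a contradiction.

At the realized outcome, at least half the members of $G$ have density at most twice the average over $G$. Since $\log2<1$, at least $|S|/4$ members satisfy

$$
(\ell_s(Q_\vartheta)-1)_+\ge(\bar\ell_s-2)_+.
\tag{8}
$$

*Step 2: two exponential inequalities.* Fix $Q$, condition on $(H_s,U_s)$, and omit indices. By definition,

$$
\mathbb Ee^{-\ell/2}=1-h,\qquad \mathbb E(1-e^{-\ell/2})^2\le2h.
$$

The second relation gives $\mathbb P(\ell>1)\le13h$. For $v>0$,

$$
e^{-(1+v)/2}(e^{v/16}-1)\le e^{-1/2}\tfrac v{16}e^{-7v/16}\le\tfrac1{30}.
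$$

Consequently,

$$
\mathbb E\exp\bigl(-\tfrac12\ell+\tfrac1{16}(\ell-1)_+\bigr)\le1-h+\tfrac{13}{30}h\le e^{-h/2},
\tag{9}
$$

where the integrand is zero at $\ell=\infty$.

Next, put $v=\frac12\min\{\ell,2\}$. The identity $e^v=2-e^{-v}+e^v(1-e^{-v})^2$ gives

$$
\mathbb Ee^v\le1+h+2eh\le e^{7h}.
\tag{10}
$$

Apply Ville's inequality using (9) for each member of $S$, and (10) for $\bar Q_S$. With probability at least $1-(|S|+1)e^{-\lambda}$, for all $t$ and all $\vartheta\in S$,

$$
\tfrac12\sum_{s<t}h_s(Q_\vartheta)+\tfrac1{16}\sum_{s<t}(\ell_s(Q_\vartheta)-1)_+
\le\lambda+\tfrac12\sum_{s<t}\ell_s(Q_\vartheta),
\tag{11}
$$

$$
\sum_{s<t}\min\{\bar\ell_s,2\}\le2\lambda+14\sum_{s<t}\bar h_s.
\tag{12}
$$

*Step 3: counting.* Work on this event and fix $t$. Let $R$ be the set of members with $\sum_{s<t}\ell_s(Q_\vartheta)<\lambda$, and suppose that $|R|>7|S|/8$. By (11), each $\vartheta\in R$ satisfies

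$$
\sum_{s<t}h_s(Q_\vartheta)\le3\lambda,\qquad
\sum_{s<t}(\ell_s(Q_\vartheta)-1)_+\le24\lambda.
$$

At every step, each of (7) and (8) holds for at least $|S|/8$ members of $R$. Summing over $R$ and over the steps gives

$$
\sum_{s<t}\bar h_s\le216\lambda,\qquad
\sum_{s<t}(\bar\ell_s-2)_+\le192\lambda.
$$

With (12), this yields

$$
\log\frac{L_t^{\theta^\circ}}{\bar L_t}\le(2+14\cdot216+192)\lambda<3300\lambda.
$$

This is the contrapositive of the claim. ∎

### A.2 Proof of Proposition 1

The lower bound follows from Theorem 1(a), since $\mathsf I_T\le\mathsf I_T^\circ$.

For the upper bound, let $V=I+\sum\Phi^\top\Phi$ and $\hat\theta=V^{-1}\sum\Phi^\top Y$, with sums over the data so far. We use [23, Theorem 2], applied to the readings one coordinate at a time. With probability at least $1-e^{-\lambda}$, at all times,

$$
\|\hat\theta-\theta\|_V\le\|\theta\|+\sqrt{\log\det V+2\lambda},
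\qquad\text{where }\|v\|_V^2=v^\top Vv.
\tag{13}
$$

Fix a level $\Lambda>0$ that is attainable for the restricted nominal models. Set $\lambda=\Lambda/38$ and $\beta=1+\sqrt{K'+2\lambda}$. The right side of (13) is at most $\beta$.

At the start of a round, choose $\bar\theta$ from a fixed countable dense subset of $\Theta$, with $\|\bar\theta-\hat\theta\|_V\le2\beta$. If none exists, act arbitrarily. Run the plan for $Q_{\bar\theta}$ until $\det V$ has doubled. There are at most $K'$ rounds.

Condition on a round starting in a safe state with (13) valid. Let $V_0$ be its initial matrix. Whenever it takes an action, $V_0\preceq V\preceq2V_0$. The signal energy observed so far in the round therefore satisfies

$$
\mathcal E_t:=\sum_{s<t}\|\Phi(X_s,U_s)(\theta-\bar\theta)\|^2\le\|\theta-\bar\theta\|_{V_0}^2\le9\beta^2.
$$

Under $\bar\theta$, the process $(Z_t^\theta)^{-2}e^{-\mathcal E_t}$ is a martingale with mean one. By Cauchy–Schwarz and (3), a premature commitment during the round has probability at most $e^{(9\beta^2-\Lambda)/2}$ under $\theta$.

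Events (iv) and (v) of Section 3.3 are bounded as before. Since $\beta^2\le2+2K'+4\lambda$, the total failure probability is at most

$$
e^{-\lambda}+K'\bigl(2e^{-\Lambda}+e^{9+9K'-\lambda}\bigr)\le e^{20K'-\lambda}.
$$

Let $\Lambda$ tend to $\mathsf I_T^\circ(b)$ through attainable levels. ∎

## Appendix B. Proof of Proposition 2

(a) Choose an integer $m\ge1$ with $2(2/3)^m\le e^{-\Lambda}$. Take regret budget $2m+2$, wear budget $2$, and $T>k(m+1)$.

Under a nominal model, readings at position $i$ are independent Bernoulli variables with some mean $p_i$. We have $p_0=0$ and $p_n=1$.

If some $p_i$ lies in $[1/3,2/3]$, move there and read $m$ times. Seeing both outcomes excludes every model. Then operate in any mode.

Otherwise, some $i$ has $p_{i-1}<1/3$ and $p_i>2/3$. Read $m$ times at each of these two positions. A zero at $i-1$ and a one at $i$ exclude every model except $i$. Then operate in mode $i$.

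In either case, the required outcomes fail to appear with probability at most $e^{-\Lambda}$. Hence $\mathsf I_T(b)\ge\Lambda$.

Now multiply the budgets by $(k-2)/2$ and fix the learner's random seed. A successful run must eventually operate, and can read at no more than $k-1$ positions beforehand. Each position supplies one bit. At most $2^{k-1}=n/2$ models can therefore have successful runs. Averaging over the seed proves the bound.

(b) Take regret budget $2$, wear budget $1$, and $T>n$. For the nominal model $Q_i$, move to $i$, read once, and operate in mode $i$. Every other model has zero likelihood, so $\mathsf I_T^\circ(b)=\infty$.

Multiply the budgets by $n/2-2$ and fix the learner's seed. Follow the run in which every reading is zero, until it operates or exceeds a budget. It reads at no more than $n/2-1$ positions and selects at most one mode. Every other model produces this same run and fails. ∎

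## Appendix C. Proofs for Section 5

All conditions on a design, apart from its support, depend only on its integral of the bounded vector $(1,\Phi^\top\Phi,f_0,\dots,f_J)$. The mean of an integrable finite-dimensional vector lies in the convex hull of its range. By Carathéodory's theorem, any finite measure on the actions allowed throughout $S$ can therefore be replaced by one with the same integral and at most $k$ atoms. Here $k$ depends only on the problem.

We use two facts from real algebraic geometry.

- **(F1)** First-order formulas in semialgebraic data define semialgebraic sets. Nonempty semialgebraic families admit semialgebraic selections. First-order sentences with real algebraic coefficients are decidable [24].
- **(F2)** If $F(z,T)>0$ is semialgebraic, there is a finite set of rationals with the following property. For each $z$, some $\alpha$ in this set makes $F(z,T)/T^\alpha$ converge to a finite positive limit as $T\to\infty$ [25].

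### C.1 Proof of Proposition 3

*Lower bound.* Put $\Lambda=\log\log T$ and take $T$ large. Fix a safe policy with worst-case expected loss $r$, a cell $S$, and $\theta_0\in S$.

Choose a basis $v_1,\dots,v_e\in S-S$ of the span of $S-S$, with volume at least half the supremum. By Cramer's rule, every element of $S-S$ has coefficients of magnitude at most $2$ in this basis. This is an approximate barycentric spanner [26].

Let $W_t=\sum_{s\le t}\Phi(U_s)^\top\Phi(U_s)$. Let $N$ be the first time at which $v_i^\top W_tv_i\ge2\Lambda$ for some $i$, or $T$ if there is none. Stop the record after $U_N$ and before $Y_N$. Define

$$
M_i=\sum_{s<N}\bigl\langle\Phi(U_s)v_i,\ Y_s-\Phi(U_s)\theta_0\bigr\rangle.
$$

Under $\theta_0$, each $M_i$ has mean zero and variance at most $2\Lambda$. The event $G_1$ that $|M_i|\le\sqrt{8d\Lambda}$ for all $i$ has probability at least $3/4$. On $G_1$, the stopped log-likelihood ratio of $\theta_0$ against any $\theta\in S$ is at most

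$$
2d\sqrt{8d\Lambda}+4d^2\Lambda\le10d^2\Lambda.
$$

Put $\Gamma=(\log T)^{10d^2}$. For every nonnegative function $F$ of the stopped record,

$$
\mathbb E_{\theta_0}[F\mathbf 1_{G_1}]\le\Gamma\,\mathbb E_\theta F
\qquad(\theta\in S).
\tag{14}
$$

Let $G_2$ be the event that $U_1,\dots,U_N$ are allowed throughout $S$. Without hard constraints, it always holds. With them, $S$ is a union of polytopes whose total number of vertices is bounded independently of the cell. An action allowed at these vertices is allowed throughout $S$. Applying (14) at the vertices gives $P_{\theta_0}(G_1\setminus G_2)=O(\Gamma T^{-2})$. Thus $P_{\theta_0}(G_1\cap G_2)\ge1/2$ for large $T$, uniformly over cells.

Split $G_1\cap G_2$ according to the smallest index that crossed the threshold at time $N$, with one further part for no crossing. Some part $E$ has probability at least $1/(2d+2)$. Set

$$
\mu=\mathbb E_{\theta_0}\Bigl[\,\sum_{t\le N}\delta_{U_t}\Bigm|E\Bigr].
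$$

If no crossing occurs on $E$, then $|\mu|=T$. Otherwise, $\int\|\Phi v_i\|^2d\mu\ge2\Lambda$ for the corresponding $i$. By (14), for every $\theta\in S$ and $j\ge1$,

$$
\int c_\theta^j\,d\mu\le b+(2d+2)\Gamma/T\le b'',
\qquad
\int c_\theta^0\,d\mu\le(2d+2)\Gamma r.
$$

After reduction to finite support, $\mu$ is a decisive design at headroom $b''$. Hence $D(T,\Lambda,b'')\le1+(2d+2)\Gamma r$. Take the infimum over safe policies.

*Upper bound.* Put $\Lambda=\log^3T$. By (13), with probability at least $1-T^{-2}$, we have $\|\hat\theta-\theta\|_V\le\beta$ throughout the run, for a deterministic $\beta$ with $\beta^2=O(\log T)$. Let $K=O(\log T)$ exceed the number of times that $\det V$ can double. Set

$$
\kappa=\min\{1,(b-b')/b'\}/K.
$$

At the start of each round, form the set

$$
S=\{\vartheta\in\Theta:\|V^{1/2}(\vartheta-\hat\theta)\|_\infty\le\beta\}.
$$

If it is empty, idle to the end. Otherwise, select a decisive design $\mu$ at headroom $b'$, with at most $k$ atoms and worst-case loss at most $D=D(T,\Lambda,b')$. The selection is measurable by (F1). Proceed as follows, stopping at time $T$.

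- If $|\mu|=T$, play each atom $u$ exactly $\lfloor\mu(u)\rfloor$ times, and then idle to the end.
- Otherwise, play each atom $\lfloor\kappa\mu(u)\rfloor$ times and begin a new round.

In the second case, some $v\in S-S$ has $\int\|\Phi v\|^2d\mu\ge\Lambda$. Before the round, $v^\top Vv\le4d\beta^2$. Completing the round adds at least $\kappa\Lambda-O(1)$ to this quantity. Since $\kappa\Lambda=\Omega(\log^2T)$, the quantity at least doubles for large $T$, and so does $\det V$. There are at most $K$ rounds of this kind.

On the confidence event, the true model lies in every cell, so all actions are allowed. Each total wear is at most $K\kappa b'+b'\le b$. The final idling lasts at most $k$ steps, so the total loss is at most $K\kappa D+D+k\le2D+k$. The complementary event contributes at most $1/T$ to the expected loss. ∎

### C.2 Proof of Theorem 2

Cells and designs have descriptions of bounded dimension. By (F1), $D$ is a semialgebraic function of the real variables $(T,\Lambda,b)$.

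By (F2), for fixed $(\Lambda,b)$,

$$
D(T,\Lambda,b)\sim c(\Lambda,b)\,T^{\alpha(\Lambda,b)},
$$

where $c>0$ and $\alpha$ takes finitely many rational values. These values lie in $[0,1]$, because $1\le D\le T+1$. Like $D$, the exponent is nondecreasing in $\Lambda$ and nonincreasing in $b$. For each $b$, it is therefore constant for all large $\Lambda$. Call this constant $\alpha(b)$. The function $\alpha(b)$ is nonincreasing and takes finitely many values.

Fix $b$ and take $\Lambda$ large. Let $T_0(\Lambda)\ge1$ be the infimum of the thresholds beyond which

$$
\tfrac12\le\frac{D(T,\Lambda,b)}{c(\Lambda,b)\,T^{\alpha(b)}}\le2.
$$

By (F1), the functions $c$, $1/c$, and $T_0$ are semialgebraic in $\Lambda$. By (F2), each is eventually bounded by a power of $\Lambda$. It follows that, whenever $\Lambda_T\to\infty$ and $\Lambda_T=T^{o(1)}$,

$$
\Lambda_T^{-C}\,T^{\alpha(b)}\le D(T,\Lambda_T,b)\le\Lambda_T^{C}\,T^{\alpha(b)}
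\tag{15}
$$

for some $C$ and all large $T$.

If $b$ is not a jump, choose $b'<b<b''$ with the same value of $\alpha$. Apply (15) to both sides of Proposition 3. This proves the rate. Without wear constraints, $D$ does not depend on $b$, so $\alpha$ is constant.

Finally, for a given rational $\alpha$, the statement "for all large $\Lambda$, the ratio $D/T^\alpha$ has a finite positive limit" is a first-order sentence. By (F1), it is decidable for algebraic data. Testing the rationals in turn finds $\alpha(b)$. ∎

## References

[1] V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

[2] S. Dean, S. Tu, N. Matni, and B. Recht. Safely learning to control the constrained linear quadratic regulator. *American Control Conference*, 2019.

[3] Y. Li, S. Das, J. Shamma, and N. Li. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411, 2021.

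[4] B. Schiffer and L. Janson. Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. arXiv:2504.18657, 2025.

[5] S. Hutchinson, N. Jiang, and M. Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.

[6] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

[7] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[8] S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.

[9] Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

[10] M. Turchetta, F. Berkenkamp, and A. Krause. Safe exploration in finite Markov decision processes with Gaussian processes. *NeurIPS*, 2016.

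[11] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[12] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43, 1996.

[13] S. Hanneke. Teaching dimension and the complexity of active learning. *COLT*, 2007.

[14] E. M. El Mhamdi, R. Guerraoui, and S. Rouault. The hidden vulnerability of distributed learning in Byzantium. *ICML*, 2018.

[15] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

[16] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

[17] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35, 1997.

[18] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

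[19] D. J. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.

[20] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39, 2014.

[21] J. Kirschner, T. Lattimore, and A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.

[22] Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.

[23] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[24] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[25] C. Miller. Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, 68, 1994.

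[26] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.
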